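# Low-Precision Stochastic Gradient Sampling with an Optimal Number of Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for low-precision stochastic gradient samplers have errors polynomial in the quantization gap, so they ask for order $\log(1/\varepsilon)$ bits per weight, as optimization does. We show that sampling needs exponentially fewer. For smooth energies that are analytic in each coordinate, we give a sampler that reaches error $\varepsilon$ in dimension $d$ with $\frac32\log_2\log(d/\varepsilon)+O(1)$ bits per weight. The error controls Bayesian model averages and Gaussian-smoothed total variation. The sampler keeps no full-precision copy of the weights and sees only noisy, quantized partial derivatives at representable points. It does not need convexity: under a log-Sobolev inequality it uses $d\,\mathrm{polylog}(d/\varepsilon)$ partial derivatives from a cold start. The word length is optimal up to an additive constant, over all algorithms and all number formats. The main step is a threshold theorem for mixing. Restricting a posterior to a grid of spacing $c/\log d$ preserves rapid mixing, while spacing $C/\log d$ can destroy it even for a strongly log-concave target.

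## 1 Introduction

Storing weights in a few bits reduces the memory and arithmetic cost of learning. The saving matters especially in Bayesian inference, where a prediction averages over many stored samples. Zhang, Wilson and De Sa (2022) began the study of Stochastic Gradient Langevin Dynamics (SGLD; Welling and Teh, 2011) in low precision. They argued that sampling should tolerate coarse numbers better than optimization. For strongly log-concave targets, their bounds suggest that SGLD needs half as many bits as SGD, provided it also keeps a full-precision copy of the weights. Without that copy, their bounds show no advantage.

This leaves the underlying question open. How many bits does sampling need, and is the answer essentially different from the one for optimization?

We answer this question for analytic energies. Instead of treating the grid as a source of rounding noise, we sample the posterior *restricted* to the grid. Our contributions are the following.

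- **Accuracy.** On a grid of spacing $\Delta$, the restricted posterior has error at most $27d\,e^{-2\pi/\Delta}$ (Theorem 1).
- **Mixing.** If $\Delta\le c/\log(ed)$, a log-Sobolev or Poincaré inequality for the continuous posterior gives rapid mixing on the grid (Theorem 2). The order $1/\log d$ is sharp (Theorem 5).
- **Algorithm.** The resulting chain can be run from quantized stochastic gradients, with $\frac32\log_2\log(d/\varepsilon)+O(1)$ bits per weight and no full-precision accumulators (Theorem 3).
- **Optimality.** No algorithm and no number format can save more than a constant number of these bits (Theorem 4).

Storing a minimizer to the same accuracy takes $\frac12\log_2(d/\varepsilon)-O(1)$ bits per weight. The advantage of sampling is therefore exponential.

We assume more smoothness than Zhang et al., and we measure error through test functions rather than Wasserstein distance. Both changes are needed. With only finitely many bounded derivatives, the grid spacing must be polynomially small (Appendix G). In Wasserstein distance, no law on the grid is closer than order $\Delta\sqrt d$ to a standard Gaussian.

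## 2 Related Work

For strongly log-concave targets, Zhang et al. (2022) prove a 2-Wasserstein accuracy floor of $O(\Delta^2d)$ with full-precision accumulators. With variance-corrected low-precision accumulators their floor is $O(\sqrt\Delta)$. Wang et al. (2024) treat momentum and non-log-concave targets. Duffield et al. (2025) and Mensch et al. (2026) discretize Langevin dynamics by lattice random walks. All of these error bounds are polynomial in the spacing. The classical grid walk of Applegate and Kannan (1991) also uses a polynomially small spacing.

Exponential accuracy of grids is known in other settings. In one dimension it is the convergence of the trapezoidal rule (Trefethen and Weideman, 2014). Our lower bound adapts the Blaschke-product method for proving optimality of such rules (Sugihara, 1997). For quadratic energies, accuracy and efficient sampling on coarse lattices are part of the theory of discrete Gaussians (Micciancio and Regev, 2007; Gentry et al., 2008). In quantum field simulation, Klco and Savage (2019) and Macridin et al. (2021) use the sampling theorem to obtain errors doubly exponentially small in the number of qubits per site. Motamedi and Ronagh (2024) give a quantum sampler for periodic potentials under an analyticity condition; their interpolation theorem uses at least order $d$ grid points per axis. Theorem 1 is a short extension of this circle of ideas. We know of no earlier mixing theorem, efficient classical sampler or matching lower bound for general analytic targets with polylogarithmically many points per axis.

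Our chain is a one-coordinate version of the proximal sampler (Lee et al., 2021; Y. Chen et al., 2022). Its analysis uses Gaussian localization (Bauerschmidt and Bodineau, 2019; Chen and Eldan, 2022) and recursive bisection (Cesi, 2001). It starts from the continuous entropy inequality of Ascolani, Lavenant and Zanella (2024), in the dual form of Carlen and Cordero-Erausquin (2009). To remove gradient noise we use a Poisson estimator (Beskos et al., 2006), following the first-order rejection sampler of F. Chen et al. (2026). Their high-accuracy sampler queries arbitrary real points, which a low-precision algorithm cannot do.

## 3 Preliminaries

The letters $c,C$ denote positive universal constants, which may change from line to line. The imaginary unit is $\mathrm i$, and $e_j$ is the $j$-th coordinate vector.

### 3.1 Target Distribution

The target is a probability distribution $\Pi\propto e^{-U}$ on $\mathbb R^d$.

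**Assumption 1 (smoothness).** $U$ is $C^2$ and $\|\nabla^2U\|_{\rm op}\le1$. For every $\theta$ and $j$, the function $t\mapsto U(\theta+te_j)$ extends holomorphically to the strip $|\operatorname{Im}t|<1$, where its second derivative has modulus at most $1$.

The constants $1$ only fix the units. If both derivative bounds are $M$ and the strip has half-width $M^{-1/2}$, we measure weights in units of $M^{-1/2}$.

**Assumption 2 (isoperimetry).** For some $\Lambda\ge1$, one of the following holds for all smooth $g$:
$$\text{(LSI)}\quad \operatorname{Ent}_\Pi(g^2)\le2\Lambda\,\mathbf E_\Pi|\nabla g|^2,\qquad\qquad \text{(PI)}\quad\operatorname{Var}_\Pi g\le\Lambda\,\mathbf E_\Pi|\nabla g|^2 .$$
Here $\operatorname{Ent}f=\mathbf E f\log f-\mathbf Ef\log\mathbf Ef$.

**Assumption 3 (range).** For some $\rho\ge1$, we have $\theta_j\,\partial_jU(\theta)\ge\theta_j^2/\rho^2$ whenever $|\theta_j|\ge\rho$.

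Assumption 3 serves only to control overflow and the starting point. It holds for a Gaussian prior and a log-likelihood with bounded partial derivatives.

For example, take logistic regression with features $a_n$ and prior precision $\lambda$. The second derivative of the logistic loss has modulus at most $1/2$ on $|\operatorname{Im}z|\le\pi/2$. Hence Assumption 1 holds with $M=\lambda+\|\sum_na_na_n^\top\|_{\rm op}$, which is within a factor $4$ of the usual smoothness constant. Assumptions 1 and 3 also cover nonconvex losses such as $\log(1+z^2)$.

### 3.2 Low-Precision Computation

A fixed-point number with $W$ bits, $F$ of them fractional, is a multiple of $\Delta=2^{-F}$ in $[-2^{W-F-1},2^{W-F-1})$. We write $N=1/\Delta$, and $Q^d$ for rounding to the nearest multiple of $\Delta$.

**Assumption 4 (gradients).** Given a representable $\theta$ and an index $j$, an oracle returns a fresh random variable $g$ satisfying $\mathbf E\,e^{\lambda(g-\partial_jU(\theta))}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.

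This covers minibatches followed by stochastic rounding. By Hoeffding's lemma, rounding the gradient with gap $\Delta_G$ and no overflow adds at most $\Delta_G^2/4$ to $\sigma^2$.

Between updates, our sampler stores the weights as $d$ words of $W$ bits. Within an update it uses $O(N)$ scalar registers in total, which are then discarded. We treat arithmetic and random draws in these scratch registers as exact. Our lower bounds allow unlimited exact arithmetic.

### 3.3 Measuring the Error

Let $\mathcal F$ be the set of Borel functions $\varphi:\mathbb R^d\to\mathbb R$ such that each map $t\mapsto\varphi(\theta+te_j)$ extends holomorphically to $|\operatorname{Im}t|<1$ with modulus at most $1$. Define
$$\|\mu-\nu\|_{\mathcal F}=\sup_{\varphi\in\mathcal F}|\mathbf E_\mu\varphi-\mathbf E_\nu\varphi|.$$

The class contains the predictive probabilities $(1+e^{-\langle a,\theta\rangle})^{-1}$ for all $\|a\|_\infty\le1$. It also contains $\theta\mapsto e^{-1/2}\,\mathbf P(\theta+\xi\in A)$ for every Borel set $A$, where $\xi\sim\mathcal N(0,I)$. Therefore
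$$e^{-1/2}\operatorname{TV}\big(\mu*\mathcal N(0,I),\,\nu*\mathcal N(0,I)\big)\le\|\mu-\nu\|_{\mathcal F}\le2\operatorname{TV}(\mu,\nu).$$
In particular, this distance controls the joint law of all $d$ weights.

## 4 Low-Precision Sampling

We first identify an accurate distribution on the grid. We then give an ideal chain that converges to it rapidly. Finally, we implement that chain with finite words and noisy gradients.

### 4.1 The Grid Posterior

Let $\Pi_\Delta$ be the distribution on $\Delta\mathbb Z^d$ with $\Pi_\Delta(\theta)\propto e^{-U(\theta)}$.

**Theorem 1.** *Under Assumption 1, for every $\Delta\le1$ the distribution $\Pi_\Delta$ is well defined, and*
$$\|\Pi_\Delta-\Pi\|_{\mathcal F}\le27\,d\,e^{-2\pi/\Delta}.$$

No convexity or isoperimetry is involved. With three fractional bits and $d=10^{12}$, the bound is below $10^{-8}$. Note that $\Pi_\Delta$ is not the law of a rounded sample from $\Pi$. Rounding a Gaussian sample changes each coordinate's variance by order $\Delta^2$.

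### 4.2 Mixing on the Grid

Put $\tau=2\lceil\log_2d\rceil+5$. One step of the *ideal chain* $P$ from $\theta$ is as follows. Choose $j$ uniformly and draw $y\sim\mathcal N(\theta_j,1/\tau)$. Then replace $\theta_j$ by $t\in\Delta\mathbb Z$, drawn with probability proportional to $e^{-v(t)}$, where
$$v(t)=u(t)+\tfrac\tau2(t-y)^2,\qquad u(t)=U(\theta_1,\dots,\theta_{j-1},t,\theta_{j+1},\dots,\theta_d).\tag{1}$$
This chain is reversible with respect to $\Pi_\Delta$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\Delta\le c/\log(ed)$. Let $\nu$ have bounded density with respect to $\Pi_\Delta$. Then for all $K\ge0$,*
$$\begin{aligned}\operatorname{KL}(\nu P^K\|\Pi_\Delta)&\le e^{-cK/(d\tau\Lambda)}\operatorname{KL}(\nu\|\Pi_\Delta)+\Lambda e^{-2/\Delta}&&\text{under (LSI)},\\ \chi^2(\nu P^K\|\Pi_\Delta)&\le e^{-cK/(d\tau\Lambda)}\chi^2(\nu\|\Pi_\Delta)&&\text{under (PI)}.\end{aligned}$$

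The usual comparison of a grid with the continuum needs $U$ to be nearly constant on each cell. Here a cell has diameter $\Delta\sqrt d$, so that comparison is unavailable.

We instead express the weak dependence between two blocks of coordinates as a bound on the norm of an integral operator. The *output* of this operator is analytic, however rough its input is. The output variable can therefore be moved onto the grid at almost no cost. Taking the adjoint then moves the input variable as well.

### 4.3 Quantized Stochastic Gradients

It remains to sample from (1) using noisy values of $u'$ at grid points. Let $\bar g(t)$ denote an average of $\lceil8N^2(1+\sigma^2)\rceil$ oracle answers for $u'(t)$. Every occurrence of $\bar g$ uses fresh answers.

Let $\ell_l$ be the Lagrange basis polynomials for the integer nodes $1-N/2,\dots,N/2$, and put $w_l=\int_0^1\ell_l$. For grid points $t_0$ and $t$, we estimate $u(t)-u(t_0)$ by
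$$\hat I(t_0,t)=\operatorname{sign}(t-t_0)\sum_{\substack{a\in\Delta\mathbb Z\\ \min(t_0,t)\le a<\max(t_0,t)}}\Delta\sum_lw_l\,\bar g(a+l\Delta).$$

> **Algorithm 1: Grid sampler.**
> Start at $\theta=0$ and repeat $K$ times: choose $j$ uniformly, draw $y\sim\mathcal N(\theta_j,1/\tau)$, and replace $\theta_j$ by the output of Algorithm 2.

> **Algorithm 2: Coordinate update.**
> 1. Set $t_0\leftarrow\theta_j$. Repeat $N$ times: $t_0\leftarrow Q^d\big(y-\bar g(t_0)/\tau\big)$.
> 2. Run at most $C_1N$ trials of the following form.
>    - Draw $r\in\Delta\mathbb Z$ with probability proportional to $e^{-(\tau-2)r^2/2}$. If $|r|\ge\lceil\sqrt N\rceil$, the trial fails. Otherwise put $t=t_0+r$.
>    - Draw $J\sim\mathrm{Poisson}(2)$ and independent copies $\hat E_0,\dots,\hat E_J$ of
>    $$\hat I(t_0,t)+\tfrac\tau2\big[(t-y)^2-(t_0-y)^2\big]-\tfrac{\tau-2}2r^2+6.$$
>    - Return $t$ with probability
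>    $$\min(1,e^{-\hat E_0})\prod_{l=1}^J\frac{1+\operatorname{clip}(\hat E_0-\hat E_l,-1,1)}2 .$$
> 3. If all trials fail, or if any point needed above is not representable, return the old $\theta_j$.

**Theorem 3.** *There are universal constants $C_0,C_1,C_2$ with the following property. Suppose Assumptions 1–4 hold. Let $\varepsilon\in(0,1)$ and $L=\log(ed\rho\Lambda/\varepsilon)$. Let $N=2^F$ be the least power of two that is at least $C_0L$. Run Algorithm 1 with*
$$W=\big\lceil\tfrac32F+\log_2\rho\big\rceil+C_1=\tfrac32\log_2L+\log_2\rho+O(1)$$
*bits per weight. Take $K=\lceil C_2d\Lambda N^2\rceil$ under (LSI), and $K=\lceil C_2d^2\rho^2\Lambda N^2\rceil$ under (PI). Then the law $\mu_K$ of the output satisfies*
$$\|\mu_K-\Pi\|_{\mathcal F}\le\varepsilon,\qquad\operatorname{TV}(\mu_K,\Pi_\Delta)\le\varepsilon.$$
*The expected number of oracle calls is $O\big(d\Lambda(1+\sigma^2)L^8\big)$ under (LSI), and $O\big(d^2\rho^2\Lambda(1+\sigma^2)L^8\big)$ under (PI).*

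Each oracle call returns one coordinate. Under (LSI), the sampler therefore reads as many numbers as there are in $\tilde O(\Lambda(1+\sigma^2))$ full gradients. Gradient noise and gradient quantization affect the running time, but they do not affect the accuracy or the word length of the weights. We have not optimized the constants or the power of $L$.

## 5 Lower Bounds

For $\rho\ge2$, let $\mathcal C(d,\rho)$ be the set of energies that satisfy Assumptions 1 and 3 and
$$\rho^{-2}I\preceq\nabla^2U\preceq3\rho^{-2}I.$$
These targets have condition number at most $3$ and satisfy (LSI) with $\Lambda=\rho^2$.

### 5.1 Word Length

A *$W$-bit format* is any set $A=A_1\times\dots\times A_d\subset\mathbb R^d$ with $|A_j|\le2^W$. This includes fixed point, floating point, and arbitrary codebooks that differ between coordinates.

**Theorem 4.** *Let $d\ge2$, $\rho\ge2$ and $\varepsilon\le c\rho^{-4}$, and let $A$ be a $W$-bit format. Suppose that one of the following holds.*

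*(a) Some algorithm evaluates $U$ and $\nabla U$ only on $A$, and for every $U\in\mathcal C(d,\rho)$ its output law $\mu$ satisfies $\|\mu-\Pi\|_{\mathcal F}\le\varepsilon$. The evaluations may be exact and unlimited in number, and the output may be any point of $\mathbb R^d$.*

*(b) For $U=|\theta|^2/\rho^2$, some law $\mu$ on $A$ satisfies $\|\mu-\Pi\|_{\mathcal F}\le\varepsilon$.*

*Then*
$$W\ge\tfrac32\log_2\log(d/\varepsilon)+\log_2\rho-C.$$

In this range $L=O(\log(d/\varepsilon))$. Theorems 3 and 4 thus determine the optimal word length on $\mathcal C(d,\rho)$:
$$W^\star=\tfrac32\log_2\log(d/\varepsilon)+\log_2\rho+O(1).$$
Full-precision accumulators save at most a constant number of bits, and fixed point is within a constant number of bits of the best format. Appendix F gives the comparison with optimization.

### 5.2 Slow Mixing on Coarser Grids

One might expect a well-conditioned log-concave target to mix rapidly on any grid finer than its standard deviation. This is false.

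**Theorem 5.** *Let $d$ be sufficiently large and $16\pi/\log d\le\Delta\le1$. There is $U\in\mathcal C(d,2)$ such that every $\Pi_\Delta$-reversible chain that changes at most one coordinate per step has spectral gap at most $e^{-c\sqrt d}$.*

Together with Theorem 2, this places the transition at $F=\log_2\log d+O(1)$. Removing a constant number of fractional bits can change the relaxation time from $O(d\log d)$ to $e^{\Omega(\sqrt d)}$.

## 6 Conclusion

For analytic posteriors, the precision needed for sampling grows doubly logarithmically in the dimension and the inverse error. We determined it up to an additive constant, and attained it with a stochastic gradient sampler that needs neither convexity nor full-precision weights. This supports, in a much stronger form, the view of Zhang et al. that sampling suits low precision better than optimization does. Our sampler updates one coordinate at a time. Whether the same word length is attainable with far fewer than $d$ sequential full-gradient updates remains open.

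## A Proof of Theorem 1

We use the following result (Trefethen and Weideman, 2014, Theorem 5.1). Let $g$ be holomorphic on $|\operatorname{Im}z|<a$ and tend to zero uniformly as $|\operatorname{Re}z|\to\infty$. If $\int|g(t+\mathrm ib)|\,dt\le B$ for all $|b|<a$, then
$$\Big|\Delta\sum_{t\in\Delta\mathbb Z}g(t)-\int g\Big|\le\frac{2B}{e^{2\pi a/\Delta}-1}.\tag{2}$$

If $|g(t+\mathrm ib)|\le G(t)$ for an integrable $G$, then (2) holds with $B=\int G$ and no decay hypothesis is needed. Indeed, the mean value property on small discs gives uniform decay on every narrower strip, and we let its half-width increase to $a$.

Let $p>0$ and $g$ be Borel functions on $\mathbb R^n$. We say that $g$ is *$(a,\kappa)$-dominated* by $p$ if it extends holomorphically along each coordinate line to the strip of half-width $a$, with
$$|g(x+\mathrm ibe_j)|\le\kappa\,p(x)\qquad(x\in\mathbb R^n,\ |b|<a).$$
We call $p$ *$(a,\kappa)$-tame* if it is $(a,\kappa)$-dominated by itself.

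**Lemma 6.** *Let $p$ be integrable and $(a,\kappa)$-tame, and let $g$ be $(a,\kappa)$-dominated by $p$. Put $\delta=2\kappa/(e^{2\pi a/\Delta}-1)$. Then*
$$\Big|\Delta^n\sum_{x\in\Delta\mathbb Z^n}g(x)-\int g\Big|\le\big((1+\delta)^n-1\big)\int p.$$

*Proof.* Let $I_k$ integrate the first $k$ coordinates against $\Delta$ times counting measure on $\Delta\mathbb Z$, and the remaining coordinates against Lebesgue measure. Suppose $I_{k-1}(p)<\infty$. Apply (2) in coordinate $k$ and integrate over the other coordinates. This gives
$$I_k(p)\le(1+\delta)I_{k-1}(p),\qquad|I_k(g)-I_{k-1}(g)|\le\delta I_{k-1}(p).$$
Thus $I_k(p)\le(1+\delta)^k\int p$. Summing the second inequality over $k$ proves the lemma. ∎

*Proof of Theorem 1.* By Assumption 1, for $|b|<1$,
$$U(\theta+\mathrm ibe_j)=U(\theta)+\mathrm ib\,\partial_jU(\theta)+R,\qquad|R|\le b^2/2.\tag{3}$$
The linear term is purely imaginary, so $p=e^{-U}$ is $(1,\sqrt e)$-tame. By Lemma 6 its grid sum is finite.

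Let $\varphi\in\mathcal F$. The function $g=\frac12(\varphi-\mathbf E_\Pi\varphi)p$ is $(1,\sqrt e)$-dominated by $p$ and has integral zero. If $d\delta\le1/4$, then $(1+\delta)^d-1\le2d\delta\le1/2$. Applying Lemma 6 to $g$ and to $p$ gives
$$|\mathbf E_{\Pi_\Delta}\varphi-\mathbf E_\Pi\varphi|=\frac{2|I_d(g)|}{I_d(p)}\le8d\delta.$$
If $d\delta>1/4$, this bound is trivial. Finally, $8\delta\le27e^{-2\pi/\Delta}$ for $\Delta\le1$. ∎

## B Proof of Theorem 2

We use the following standard facts (see Bakry et al., 2014).

- A density proportional to $e^{-V}$ with $\nabla^2V\succeq mI$ satisfies (LSI) and (PI) with constant $1/m$. It also satisfies $\mathbf Ee^{\langle\lambda,X-\mathbf EX\rangle}\le e^{|\lambda|^2/(2m)}$.
- The (LSI) and (PI) constants are subadditive under convolution.
- Changing a probability density by a pointwise factor in $[1/2,2]$ multiplies either constant by at most $4$.

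Put
$$h=\lceil\log_2d\rceil,\qquad q=\frac{\tau+3}2=h+4,\qquad s=\frac q{q-1}=\frac{\tau+3}{\tau+1}\le\frac43,\qquad\gamma=e^{-3/\Delta}.$$
Since $\pi>3$ and $1/\Delta\ge C\log(ed)$, Lemma 6 has the following consequence.

> **(T)** If $n\le d$ and $p$ is integrable and $(\frac12,e^\tau)$-tame on $\mathbb R^n$, then $\Delta^n\sum_{\Delta\mathbb Z^n}p$ lies between $(1-\gamma)\int p$ and $(1+\gamma)\int p$.

For $y\in\mathbb R^d$, let $V_y(\theta)=U(\theta)+\frac\tau2|\theta-y|^2$, and let $\mu_y\propto e^{-V_y}$ on $\Delta\mathbb Z^d$. A *local potential* $V$ is a function obtained from some $V_y$ by fixing a subset of the coordinates. It satisfies $(\tau-1)I\preceq\nabla^2V\preceq(\tau+1)I$. By (3),
$$V(\theta+\mathrm ibe_j)=V(\theta)+\mathrm ib\,\partial_jV(\theta)-\tfrac\tau2b^2+R,\qquad|R|\le b^2/2.\tag{4}$$
In particular, $e^{-V+\langle\lambda,\cdot\rangle}$ is $(\frac12,e^\tau)$-tame for every real vector $\lambda$.

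In Sections B.1–B.3, fix a local potential $V$ and split its free coordinates into two nonempty blocks $(x,z)$. Let $p\propto e^{-V}$ be the continuous probability density, with marginals $p_1(x)$ and $p_2(z)$. Let $\mu\propto e^{-V}$ be the corresponding law on the grid.

### B.1 Two Blocks in the Continuum

The next lemma is the dual form of the two-block inequality of Ascolani et al. (2024). For completeness we give a proof, which uses their pointwise estimate (6).

**Lemma 7.** *For $f,g\ge0$, we have $\mathbf E_p[f(x)g(z)]\le\|f\|_{L^s(p_1)}\|g\|_{L^s(p_2)}$.*

*Proof.* Put $t=2-s=(\tau-1)/(\tau+1)$, and write $w_t=(1-t)w+tw'$. For positive integrable functions $a_1,\dots,a_4$,
$$a_1(w)^sa_2(w')^t\le a_3(w)\,a_4(w_t)\ \text{ for all }w,w'\quad\Longrightarrow\quad\Big(\int a_1\Big)^s\Big(\int a_2\Big)^t\le\int a_3\int a_4.\tag{5}$$
To see this, let $a_0=(a_1^s/a_3)^{1/(1-t)}$. The Prékopa–Leindler inequality gives $(\int a_0)^{1-t}(\int a_2)^t\le\int a_4$. Hölder's inequality gives $(\int a_1)^s\le(\int a_3)(\int a_0)^{1-t}$.

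Now let $\zeta=(x'-x,z'-z)$. The upper Hessian bound, followed by the lower one, gives
$$\begin{aligned}V(x_t,z)+V(x,z_t)&\le2V(x,z)+t\Big(\langle\nabla V(x,z),\zeta\rangle+\tfrac{\tau-1}2|\zeta|^2\Big)\\&\le sV(x,z)+tV(x',z').\end{aligned}\tag{6}$$
By approximation we may assume that $f$ and $g$ are positive and bounded. Since $s+t=2$, (6) implies
$$\big[f(x)g(z)p(x,z)\big]^s\,p(x',z')^t\le\big[g(z)^sp(x_t,z)\big]\,\big[f(x)^sp(x,z_t)\big].$$
Apply (5) in $z$, with $x$ and $x'$ fixed. Then apply it in $x$, with the roles of the two factors on the right exchanged. The result is $(\mathbf E_pfg)^s\le\mathbf E_pf^s\,\mathbf E_pg^s$. ∎

### B.2 Two Blocks on the Grid

**Lemma 8.** *For $f,g\ge0$, we have $\mathbf E_\mu[f(x)g(z)]\le e^{C\gamma}\|f\|_{L^s(\mu)}\|g\|_{L^s(\mu)}$.*

*Proof.* We first bound the marginals from below at complex points. By (4) and the Gaussian decay of $p$, the function $p_1$ is holomorphic along each coordinate line. For a coordinate $j$ of $x$,
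$$\frac{p_1(x+\mathrm ibe_j)}{p_1(x)}=e^{\tau b^2/2}\,\mathbf E_p\big[e^{-\mathrm ib\partial_jV-R}\,\big|\,x\big].$$
Since $|\nabla_z\partial_jV|\le1$, the conditional Poincaré inequality gives $\operatorname{Var}_p(\partial_jV\mid x)\le1/(\tau-1)\le1/4$. Let $m=\mathbf E_p[\partial_jV\mid x]$. For $|b|<1/2$,
$$\Big|\mathbf E_p\big[e^{-\mathrm ib(\partial_jV-m)-R}\,\big|\,x\big]-1\Big|\le(e^{1/8}-1)+\tfrac14<\tfrac12.$$
Consequently
$$|p_1(x+\mathrm ibe_j)|\ge\tfrac12e^{\tau b^2/2}p_1(x)\qquad(|b|<1/2).\tag{7}$$
The same holds for $p_2$.

Define the kernel $k(x,z)=p(x,z)\,p_1(x)^{-1/s}p_2(z)^{-1/s}$. On each block we consider two reference measures: Lebesgue measure ("Leb"), and counting measure on the grid multiplied by the cell volume ("grid"). For a choice $(\alpha,\beta)$ of these measures, let
$$\mathcal N(\alpha,\beta)=\sup\Big\{\iint k(x,z)\phi(x)\psi(z)\,d\alpha\,d\beta:\ \phi,\psi\ge0,\ \|\phi\|_{L^s(\alpha)}=\|\psi\|_{L^s(\beta)}=1\Big\}.$$
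Lemma 7 says that $\mathcal N(\mathrm{Leb},\mathrm{Leb})\le1$.

By duality, $\mathcal N(\alpha,\beta)=\sup_\psi\|G_\psi\|_{L^q(\alpha)}$, where $G_\psi=\int k(\cdot,z)\psi(z)\,d\beta$. By monotone convergence it suffices to consider bounded $\psi$ with bounded support. Since $q/s=q-1$,
$$G_\psi^q=\frac{H^q}{p_1^{\,q-1}},\qquad H(x)=\int p(x,z)\,p_2(z)^{-1/s}\psi(z)\,d\beta.$$
For either choice of $\beta$, the function $H$ is holomorphic along coordinate lines, and (4) gives
$$|H(x+\mathrm ibe_j)|\le e^{(\tau+1)b^2/2}H(x).$$
The exponent $q$ is an integer. By (7), $G_\psi^q$ is therefore tame with half-width $1/2$ and constant
$$e^{(q+\tau)/8}\,2^{q-1}\le e^\tau,$$
where we used $q\le4\tau/5$. Now (T) gives
$$\mathcal N(\mathrm{grid},\beta)\le(1+\gamma)\,\mathcal N(\mathrm{Leb},\beta)\qquad\text{for both choices of }\beta.$$
The same argument applies with the blocks exchanged. Hence
$$\mathcal N(\mathrm{grid},\mathrm{grid})\le(1+\gamma)\,\mathcal N(\mathrm{Leb},\mathrm{grid})\le(1+\gamma)^2.$$

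Finally, take $\phi=fp_1^{1/s}$ and $\psi=gp_2^{1/s}$. By (T), the densities of $\mu$ and of its two marginals with respect to the grid measures equal $p$, $p_1$ and $p_2$ up to factors $e^{\pm C\gamma}$. This proves the lemma. ∎

### B.3 Entropy and Variance

**Lemma 9.** *For bounded $f\ge0$, with all expectations taken under $\mu$,*
$$\begin{aligned}(1-3/\tau)\operatorname{Ent}f&\le\mathbf E\operatorname{Ent}(f\mid x)+\mathbf E\operatorname{Ent}(f\mid z)+C\gamma\,\mathbf Ef,\\(1-3/\tau)\operatorname{Var}f&\le\mathbf E\operatorname{Var}(f\mid x)+\mathbf E\operatorname{Var}(f\mid z).\end{aligned}$$

*Proof.* Let $f_1=\mathbf E[f\mid x]$ and $f_2=\mathbf E[f\mid z]$, and normalize so that $\mathbf Ef=1$. The variational formula for entropy and Lemma 8 give
$$\operatorname{Ent}f\ge\mathbf E\big[f\log(f_1f_2)^{1/s}\big]-\log\mathbf E(f_1f_2)^{1/s}\ge\frac{\operatorname{Ent}f_1+\operatorname{Ent}f_2}s-C\gamma.$$
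The chain rule gives $\operatorname{Ent}f=\operatorname{Ent}f_1+\mathbf E\operatorname{Ent}(f\mid x)$, and likewise for $z$. Since $2-s\ge1-3/\tau$, the first claim follows.

For the second claim, let $\phi(x)$ and $\psi(z)$ have mean zero and variance one. Put $T=\gamma^{-1/4}$. Let $\tilde\phi$ be $\phi\mathbf 1_{|\phi|\le T}$ minus its mean, and define $\tilde\psi$ in the same way. Then $|\tilde\phi|\le2T$ and $\mathbf E\tilde\phi^2\le1$. Since $s\le4/3$, we also have $\|\phi-\tilde\phi\|_s\le2T^{-1/2}$. Lemma 8 gives
$$|\mathbf E\phi\psi-\mathbf E\tilde\phi\tilde\psi|\le C\gamma^{1/8}.$$

Put $\eta=\gamma^{3/8}$, so that $2\eta T\le1/2$. Taylor's formula gives
$$\|1+\eta\tilde\phi\|_s\le1+\tfrac{s-1}2\eta^2+C\eta^3T,$$
and the same for $\tilde\psi$. Applying Lemma 8 to $1+\eta\tilde\phi$ and $1+\eta\tilde\psi$ yields
$$1+\eta^2\,\mathbf E\tilde\phi\tilde\psi\le1+(s-1)\eta^2+C\eta^3T+C\gamma.$$
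Therefore $\mathbf E\phi\psi\le s-1+C\gamma^{1/8}\le3/\tau$.

Let $S=\operatorname{Var}f_1+\operatorname{Var}f_2$. The correlation bound just proved gives
$$S=\operatorname{Cov}(f,f_1+f_2)\le\sqrt{(1+3/\tau)\,S\operatorname{Var}f}.$$
Hence $S\le(1+3/\tau)\operatorname{Var}f$. The law of total variance gives the second claim. ∎

Apply Lemma 9 to $\mu_y$, split into two nearly equal blocks. Then apply it to the conditional law of each block, and continue until all blocks are single coordinates. Every conditional law that occurs is the grid law of a local potential. There are $d-1$ splits and at most $h$ levels, and
$$(1-3/\tau)^{-h}\le e^{3h/(2h+2)}<5.$$
Uniformly in $y$, we obtain
$$\begin{aligned}\operatorname{Ent}_{\mu_y}f&\le5\sum_j\mathbf E_{\mu_y}\operatorname{Ent}(f\mid\theta_{-j})+Cd\gamma\,\mathbf E_{\mu_y}f,\\\operatorname{Var}_{\mu_y}f&\le5\sum_j\mathbf E_{\mu_y}\operatorname{Var}(f\mid\theta_{-j}),\end{aligned}\tag{8}$$
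where $\theta_{-j}$ denotes all coordinates except the $j$-th.

### B.4 From Local to Global

Let $X\sim\Pi_\Delta$ and $Y=X+\tau^{-1/2}\xi$, with $\xi\sim\mathcal N(0,I)$ independent of $X$. The law of $X$ given $Y=y$ is $\mu_y$. Apply (T) to $e^{-V_y}$ and to $e^{-U}$. This shows that the density of $Y$ is within a factor $2$ of the density of $\Pi*\mathcal N(0,I/\tau)$. So the law of $Y$ satisfies the inequality in Assumption 2 with constant $4(\Lambda+1/\tau)\le5\Lambda$.

Let $m_y$ be the mean of the continuous density proportional to $e^{-V_y}$. Applying (T) to $e^{-V_y+\langle\lambda,\cdot\rangle}$ and to $e^{-V_y}$ gives
$$\log\mathbf E_{\mu_y}e^{\langle\lambda,X-m_y\rangle}\le\frac{|\lambda|^2}{2(\tau-1)}+3\gamma\qquad(\lambda\in\mathbb R^d).$$
Taking $|\lambda|^2=\tau-1$ shows that $\operatorname{Cov}_{\mu_y}(X)\preceq(C/\tau)I$. The variational formula for entropy shows that every $\nu'$ with bounded density with respect to $\mu_y$ satisfies
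$$|\mathbf E_{\nu'}X-m_y|^2\le\frac2{\tau-1}\big(\operatorname{KL}(\nu'\|\mu_y)+3\gamma\big).\tag{9}$$

Let $f\ge0$ be bounded with $\mathbf Ef(X)=1$, and put $\phi(y)=\mathbf E_{\mu_y}f$. Then $\nabla\phi(y)=\tau\operatorname{Cov}_{\mu_y}(f,X)$. The covariance bound gives the first inequality below. The second follows from (9), applied to $\nu'=\mu_y$ and to $\nu'\propto f\mu_y$:
$$|\nabla\phi|^2\le C\tau\operatorname{Var}_{\mu_y}f,\qquad\frac{|\nabla\phi|^2}\phi\le C\tau\big(\operatorname{Ent}_{\mu_y}f+\gamma\phi\big).$$

Write $\operatorname{Ent}f=\operatorname{Ent}\phi(Y)+\mathbf E\operatorname{Ent}_{\mu_Y}f$. Apply (LSI) for $Y$ to the first term, and then use (8). Given $X_{-j}$, the vector $Y_{-j}$ is independent of $(X_j,Y_j)$, so we obtain
$$\operatorname{Ent}f\le C\tau\Lambda\Big(\sum_j\mathbf E\operatorname{Ent}(f\mid X_{-j},Y_j)+d\gamma\Big).\tag{10}$$
Under (PI), the same argument gives (10) with variance in place of entropy and without the term $d\gamma$.

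The ideal kernel is $P=\frac1d\sum_jP_j$, where $P_jf=\mathbf E\big[\mathbf E[f\mid X_{-j},Y_j]\,\big|\,X\big]$. It is self-adjoint, so $\nu P$ has density $Pf$ when $\nu$ has density $f$. Jensen's inequality and the chain rule give
$$\operatorname{Ent}(Pf)\le\operatorname{Ent}f-\frac1d\sum_j\mathbf E\operatorname{Ent}(f\mid X_{-j},Y_j)\le\Big(1-\frac c{d\tau\Lambda}\Big)\operatorname{Ent}f+\gamma.$$
Iterating proves the (LSI) claim, because $d\tau\Lambda\gamma/c\le\Lambda e^{-2/\Delta}$. The (PI) claim follows in the same way, with no additive term. ∎

## C Proof of Theorem 3

We take $C_0$ large enough that Theorem 2 applies and $\tau\le N$. By Assumption 3, $u'$ has a zero in $[-\rho,\rho]$. Since $u'$ is $1$-Lipschitz,
$$|u'(t)|\le|t|+\rho.\tag{11}$$

### C.1 The Ideal Chain Stays in Range

**Lemma 10.** *Start the ideal chain at $0$ and condition on its sequence of coordinates. At every time and for every $j$, $\mathbf P(|\theta_j|>5\rho\sqrt N)\le2e^{-2N}$.*

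*Proof.* Let $H=\Delta\mathbb Z\cap[\lceil\rho\rceil,\infty)$. Let $Z$ have the law on $H$ proportional to $e^{-t^2/(2\rho^2)}$. Initially $\theta_j=0\le Z$.

Whenever coordinate $j$ is updated using $y=\theta_j+\tau^{-1/2}\xi$, put $y'=Z+\tau^{-1/2}\xi$. Resample $Z$ on $H$ with weights $\exp(-t^2/(2\rho^2)-\tau(t-y')^2/2)$. This preserves the law of $Z$.

The ratio of these weights to the weights $e^{-v(t)}$ in (1) is proportional to
$$\mathbf 1_H(t)\exp\big(u(t)-t^2/(2\rho^2)+\tau(y'-y)t\big).$$
If $\theta_j\le Z$, then $y\le y'$, and Assumption 3 makes this ratio nondecreasing in $t$. The two updates can then be coupled to preserve $\theta_j\le Z$.

For an integer $m\ge0$, shifting the sum by $m$ shows that $\mathbf P(Z\ge\lceil\rho\rceil+m)\le e^{-m^2/(2\rho^2)}$. Take $m=\lceil2\rho\sqrt N\rceil$. The lower tail is symmetric. ∎

### C.2 Energy Differences

**Lemma 11.** *If $|t-t_0|\le N$, then $\hat I=\hat I(t_0,t)$ satisfies*
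$$\big|\mathbf E\hat I-(u(t)-u(t_0))\big|\le N2^{-N},\qquad\mathbf P\big(|\hat I-\mathbf E\hat I|>x\big)\le2e^{-4Nx^2}\quad(x>0).$$

*Proof.* Cauchy's estimate for $u''$ gives $|u^{(N+1)}|\le(N-1)!$ on the real line. Every node $a+l\Delta$ is within distance $1/2$ of every point of the cell $[a,a+\Delta]$. The Lagrange remainder formula therefore bounds the interpolation error for $u'$ on this cell by $2^{-N}$. Integrating over all cells proves the first claim.

We next show that $|\ell_l(x)|\le1$ for $x\in[0,1]$. Put $n=N/2$. By symmetry we may assume $l\ge1$. The denominator of $\ell_l$ has modulus $(l+n-1)!\,(n-l)!\ge n!\,(n-1)!$. Its numerator has modulus at most $\prod_{k\ne1}|x-k|$, where $k$ runs over the nodes. Hence
$$|\ell_l(x)|\le x\prod_{m=2}^n\frac{(m-x)(m-1+x)}{m(m-1)}=x\prod_{m=2}^n\Big(1+\frac{x(1-x)}{m(m-1)}\Big)\le xe^{1-x}\le1.$$

It follows that $|w_l|\le1$. Each $\bar g$ has sub-Gaussian variance parameter at most $1/(8N^2)$. The estimator has $|t-t_0|N^2$ independent terms, each with coefficient at most $\Delta$ in modulus. Its variance parameter is thus at most $|t-t_0|/(8N^2)\le1/(8N)$. ∎

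### C.3 One Update

**Lemma 12.** *If $|\theta_j|\le5\rho\sqrt N$, the actual and ideal updates of coordinate $j$ differ by at most $CN2^{-N}$ in total variation.*

*Proof.* Outside an event of probability $Ce^{-N}$, we have $|y-\theta_j|\le\sqrt N$, and every gradient average in Step 1 has error at most $1$. We condition on such an outcome.

Let $t^*$ minimize $v$. Since $\tau-1\le v''\le\tau+1$, (11) gives
$$|\theta_j-t^*|\le|v'(\theta_j)|/(\tau-1)\le C\rho\sqrt N.$$
The map $t\mapsto y-u'(t)/\tau$ fixes $t^*$ and is $\frac15$-Lipschitz. Noise and rounding add at most $1/\tau+\Delta/2\le3/(2\tau)$ in each iteration. After $l$ iterations,
$$|t_0-t^*|\le C5^{-l}\rho\sqrt N+\frac{15}{8\tau}.$$
Thus all points used in Steps 1 and 2 have modulus at most $C\rho\sqrt N$. They are representable when $C_1$ is large. At the end of Step 1 we have $|t_0-t^*|\le2/\tau$, and so $|v'(t_0)|\le3$.

For $t=t_0+r$, put
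$$E(t)=v(t)-v(t_0)-\tfrac{\tau-2}2r^2+6.$$
Taylor's formula gives
$$\tfrac32\le6-3|r|+\tfrac12r^2\le E(t)\le6+3|r|+\tfrac32r^2.$$
By the shifting argument of Lemma 10, the proposal satisfies $\mathbf P(|r|\ge m)\le2e^{-3m^2/2}$ for integers $m\ge1$. In particular, $\mathbf P(|r|<1)>1/2$.

Consider an *exact trial*, which has no cutoff on $r$ and accepts with probability $e^{-E(t)-1}$. It succeeds with probability at least $c$. Given success, its output has law proportional to $e^{-v}$.

We compare this with an actual trial. The cutoff has probability at most $2e^{-3N/2}$. Fix $t$ inside the cutoff, and let $\bar E=\mathbf E\hat E_0$. By Lemma 11, $|\bar E-E(t)|\le N2^{-N}$, and $|\hat E_0-\bar E|\le1/2$ except with probability $2e^{-N}$. In that case $\hat E_0>0$. Moreover, the conditional mean $m=\mathbf E[\operatorname{clip}(\hat E_0-\hat E_1,-1,1)\mid\hat E_0]$ satisfies
$$|m-(\hat E_0-\bar E)|\le\mathbf E\big(|\hat E_1-\bar E|-\tfrac12\big)_+\le e^{-N}.$$
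Averaging over $J$ and $\hat E_1,\hat E_2,\dots$, the acceptance probability is
$$e^{-\hat E_0}\,\mathbf E\Big(\frac{1+m}2\Big)^J=e^{-\hat E_0+m-1}.$$
This differs from $e^{-E(t)-1}$ by at most $CN2^{-N}$.

The outcome laws of an actual trial and an exact trial are therefore within $CN2^{-N}$ in total variation. Both succeed with probability at least a universal constant, so the same bound holds after conditioning on success. For large $C_1$, all $C_1N$ trials fail with probability at most $2^{-N}$. ∎

### C.4 Combining the Bounds

Couple Algorithm 1 to the ideal chain, using the same sequence of coordinates. Lemmas 10 and 12 give
$$\operatorname{TV}(\mu_K,\delta_0P^K)\le CKN2^{-N}.$$

We next bound the initial divergence. Move from $0$ to $\theta$ one coordinate at a time. By (11) and Assumption 3, moving coordinate $j$ changes $U$ by at least
$$-2\rho^2+\frac{(\theta_j^2-\rho^2)_+}{2\rho^2}\ge\frac{\theta_j^2}{2\rho^2}-3\rho^2.$$
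Consequently
$$D:=\log\frac1{\Pi_\Delta(0)}\le d\big(3\rho^2+\log(1+3\rho N)\big)\le6d\rho^2N.$$
We have $\operatorname{KL}(\delta_0\|\Pi_\Delta)=D$ and $\chi^2(\delta_0\|\Pi_\Delta)\le e^D$.

Choose $C_2$ large, and recall that $\tau\le N$. Under (LSI), Theorem 2 gives $\operatorname{KL}(\delta_0P^K\|\Pi_\Delta)\le(D+\Lambda)e^{-2N}$. Under (PI), it gives $\chi^2(\delta_0P^K\|\Pi_\Delta)\le e^{-2N}$. Total variation is at most the square root of either divergence. Together with Theorem 1, this bounds both errors in Theorem 3 by
$$Cd^2\rho^2\Lambda N^32^{-N}.$$
For large $C_0$, this is at most $\varepsilon$.

One estimate $\hat I$ uses at most $N^3$ gradient averages. A trial uses at most three estimates in expectation, and an update has $O(N)$ trials. An update therefore costs $O((1+\sigma^2)N^6)$ oracle calls in expectation. Multiplying by $K$ completes the proof. ∎

## D Proof of Theorem 4

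Let $n=2^W$, and let $\Gamma$ be the Gaussian law proportional to $e^{-|\theta|^2/\rho^2}$. Define
$$B_j(z)=\prod_{a\in A_j}\tanh\frac{z-a}4,\qquad S(\theta)=\sum_{j=2}^dB_j(\theta_j)^2,\qquad\psi=1-e^{-S}.$$
Both $\psi$ and $\nabla\psi$ vanish on $A$.

**Smoothness of $\psi$.** We have $|B_j|\le1$ on $|\operatorname{Im}z|\le\pi$. Cauchy's estimate gives $|B_j'|,|B_j''|\le1$ on the real line. Hence $|\nabla S|^2\le4S$ and $\|\nabla^2S\|_{\rm op}\le4$. It follows that
$$0\le\psi\le1,\qquad|\nabla\psi|\le2\sqrt Se^{-S}\le1,\qquad\|\nabla^2\psi\|_{\rm op}\le(4+4S)e^{-S}\le4.\tag{12}$$
If one coordinate is complex with imaginary part at most $2$ in modulus, then $|e^{-S}|\le e$ and $|\psi|\le4$.

**The mean of $\psi$.** Put $R=(1+n/\rho)^{1/3}$. Since $\int_{\mathbb R}-\log|\tanh(t/4)|\,dt=\pi^2$, Jensen's inequality shows that the average of $B_j^2$ over $[-\rho R,\rho R]$ is at least $e^{-\pi^2n/(\rho R)}$. Therefore
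$$\mathbf E_\Gamma B_j^2\ge\frac{2R}{\sqrt\pi}\,e^{-R^2}e^{-\pi^2n/(\rho R)}\ge e^{-11R^2}.$$
The coordinates are independent under $\Gamma$, and $e^{-x}\le1-x/2$ on $[0,1]$. Thus
$$\mathbf E_\Gamma\psi\ge1-\exp\big(-\tfrac{d-1}2e^{-11R^2}\big)\ge c\min\big(1,de^{-11R^2}\big).\tag{13}$$

**Case (b).** The function $e^{-S-1}$ belongs to $\mathcal F$ and equals $1/e$ on $A$. Hence $\varepsilon\ge\mathbf E_\Gamma\psi/e$.

**Case (a).** Put $\eta=1/(10\rho^2)$ and
$$U_\pm(\theta)=|\theta|^2/\rho^2\pm\eta\,\psi(\theta)\sin\theta_1.$$
By (12), $\psi\sin\theta_1$ has Hessian norm at most $7$ and partial derivatives of modulus at most $1$. By Cauchy's estimate, its second derivative along any coordinate has modulus at most $8$ on the unit strip. Therefore $U_\pm\in\mathcal C(d,\rho)$.

The two energies have the same values and gradients on $A$, so the algorithm has the same output law for both. Let $\Pi_\pm$ be their targets. Since $\psi$ does not depend on $\theta_1$, symmetry in $\theta_1$ gives
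$$\mathbf E_{\Pi_-}\sin\theta_1=-\mathbf E_{\Pi_+}\sin\theta_1=\frac{\mathbf E_\Gamma[\sin\theta_1\,\sinh(\eta\psi\sin\theta_1)]}{\mathbf E_\Gamma\cosh(\eta\psi\sin\theta_1)}\ge c\,\eta\,\mathbf E_\Gamma\psi.$$
Here we used $\mathbf E_\Gamma\sin^2\theta_1=(1-e^{-\rho^2})/2$. As $\frac12\sin\theta_1\in\mathcal F$, we obtain $\varepsilon\ge c\rho^{-2}\,\mathbf E_\Gamma\psi$.

**Conclusion.** In both cases, (13) gives $\varepsilon\ge c_0\rho^{-2}\min(1,de^{-11R^2})$ for a universal $c_0\in(0,1)$. Suppose that $\varepsilon\le c_0^2\rho^{-4}$. Then the minimum cannot equal $1$, and
$$11R^2\ge\log\frac{c_0d}{\rho^2\varepsilon}\ge\tfrac12\log\frac d\varepsilon.$$
For $\varepsilon$ below a universal constant, this implies
$$n=\rho(R^3-1)\ge c\rho\log^{3/2}(d/\varepsilon).$$
Taking logarithms proves the theorem. ∎

## E Proof of Theorem 5

Put $\omega=2\pi/\Delta$, $m=e^{2\omega}$ and $\eta=1/(32m)$. Define
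$$H=\sum_j\Big(\theta_j-\frac{\sin\omega\theta_j}\omega\Big),\qquad Q=\sum_j(1-\cos\omega\theta_j),\qquad\Phi=\sqrt{H^2+(8m+Q)^2},$$
and let $U=|\theta|^2/4-\eta\Phi$.

**The energy belongs to $\mathcal C(d,2)$.** We have
$$|\nabla H|^2\le2Q,\qquad|\nabla Q|^2\le2\omega^2Q,\qquad\|\nabla^2H\|_{\rm op}\le\omega,\qquad\|\nabla^2Q\|_{\rm op}\le\omega^2.$$
At a point $w\in\mathbb R^2$, the Euclidean norm has gradient of norm $1$ and Hessian of norm $1/|w|$. Since $\Phi\ge Q$, the chain rule gives
$$\|\nabla^2\Phi\|_{\rm op}\le2+\omega+3\omega^2\le8m.$$
Hence $\frac14I\preceq\nabla^2U\preceq\frac34I$.

Now add a complex number $z$ with $|z|\le2$ to one coordinate of a real point $\theta$. Each of $H$ and $Q$ changes by at most $m$. Since $\Phi(\theta)\ge8m$, the expression under the square root changes by at most $4m\Phi(\theta)\le\Phi(\theta)^2/2$.

That expression therefore has positive real part throughout the strip of half-width $2$, and its principal square root is holomorphic there. Moreover,
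$$|\Phi(\theta+ze_j)-\Phi(\theta)|\le4m\qquad(|z|\le2).$$
Cauchy's estimate gives $|\partial_j\Phi|\le4m$ and $|\partial_j^2\Phi|\le8m$ on the unit strip. Assumption 1 follows, and so does Assumption 3 with $\rho=2$.

**The grid posterior has a bottleneck.** On the grid, $Q=0$ and $H=S:=\sum_j\theta_j$. Thus
$$\eta|S|\le\eta\Phi\le\eta|S|+\tfrac14.$$
Let $\Gamma$ be the grid law proportional to $e^{-|\theta|^2/4}$, and let $\Gamma_\pm\propto e^{\pm\eta S}\Gamma$. These are product laws. Since $\Delta\le1$ and $\eta\le1$, comparing sums with integrals gives $\mathbf E_\Gamma\theta_j^2\ge c$ and $\Gamma_\pm(|\theta_j|>r)\le Ce^{-cr^2}$.

We have $\eta^2d=de^{-8\pi/\Delta}/1024\ge\sqrt d/1024$. Therefore
$$\mathbf E_\Gamma e^{\eta\Phi}\ge\mathbf E_\Gamma e^{\pm\eta S}=(\mathbf E_\Gamma\cosh\eta\theta_1)^d\ge e^{c\sqrt d}.$$
The first inequality also shows that $\Pi_\Delta\le e^{1/4}(\Gamma_++\Gamma_-)$. Take $r=d^{1/4}$. For large $d$,
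$$\Pi_\Delta(|S|\le2r)\le\frac{e^{2\eta r+1/4}}{\mathbf E_\Gamma e^{\eta\Phi}}\le e^{-c\sqrt d},\qquad\Pi_\Delta(\|\theta\|_\infty>r)\le e^{-c\sqrt d}.$$

By symmetry, the set $\{S>0\}$ has mass between $1/3$ and $1/2$. Consider a one-coordinate move that leaves this set. Either it starts in $\{|S|\le2r\}$, or one of its endpoints lies outside $[-r,r]^d$. In stationarity such a move has probability at most $3e^{-c\sqrt d}$. Using $\mathbf 1_{S>0}$ as a test function for the spectral gap proves the theorem. ∎

## F Comparison to Optimization

Fix a $W$-bit format $A$. For each $j$, some $\theta_j^*\in[-\frac12,\frac12]$ has distance at least $2^{-W-1}$ from $A_j$. The energy $|\theta-\theta^*|^2/4$ belongs to $\mathcal C(d,2)$, and every $\theta\in A$ satisfies $|\theta-\theta^*|^2\ge d\,4^{-W-1}$.

The function $e^{-1-|\theta-\theta^*|^2}$ belongs to $\mathcal F$. Hence every law $\mu$ on $A$ satisfies
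$$\|\mu-\delta_{\theta^*}\|_{\mathcal F}\ge e^{-1}\big(1-\exp(-d\,4^{-W-1})\big).$$
For $\varepsilon\le1/10$, an optimizer that stores its answer in a format fixed in advance therefore needs $W\ge\frac12\log_2(d/\varepsilon)-C$. This holds whether its error is measured in $\|\cdot\|_{\mathcal F}$ or by the objective gap.

## G Finitely Many Derivatives

Fix $k\ge2$ and $\Delta\le1$. Repeat the construction of Appendix D with $\rho=2$ and
$$B_j(t)=(\Delta/\pi)^k\sin(\pi t/\Delta).$$
This function vanishes on $\Delta\mathbb Z$, and its derivatives of orders $0,\dots,k$ are bounded by $1$. So (12) still holds, and $\frac14I\preceq\nabla^2U_\pm\preceq\frac34I$.

The function $e^{-S}$ is the composition of $w\mapsto e^{-|w|^2}$ with the coordinatewise map $\theta\mapsto(B_j(\theta_j))_{j\ge2}$. The derivatives of both maps, of orders $1,\dots,k$, have operator norms bounded independently of $d$ and $\Delta$. By the chain rule, the derivatives of $U_\pm$ of orders $2,\dots,k$ have operator norms bounded by a constant that depends only on $k$.

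We also have $\mathbf E_\Gamma B_j^2\ge c_k\Delta^{2k}$. The argument for case (a) now shows that any algorithm evaluating $U$ and $\nabla U$ only on $\Delta\mathbb Z^d$ has error at least $c_k\min(1,d\Delta^{2k})$ on one of $U_\pm$. For small $\varepsilon$, this forces
$$F\ge\frac1{2k}\log_2\frac d\varepsilon-C_k.$$
Analyticity in Assumption 1 therefore cannot be replaced by bounds on any fixed number of derivatives.
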